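# Which smooth functions have quadratically convergent McCormick relaxations?

Claude

*Autonomous unpublished manuscript*

**Abstract** The envelopes of a function with Lipschitz gradient converge quadratically. This article asks whether such a function, if factorable, can be written so that its McCormick relaxations do the same. Convergence is pointwise and refers to both estimators of one factorization. For natural interval bounds and piecewise $C^2$ univariate intrinsics, a necessary local condition is proved for $C^1$ splines with polyhedral pieces. It is sufficient for splines in two variables and for quadratic splines in any dimension. In this setting, the squared distance to a planar wedge of angle $\theta$ has a quadratically convergent factorization near the apex if and only if $\cos\theta$ is algebraic. Otherwise every factorization converges only linearly, and the same happens for a regular tetrahedron. For all these splines, quadratic convergence is recovered by allowing either second-order bounds or square roots. Beyond splines, a factorable function with Lipschitz gradient is given for which no factorization with Puiseux-series intrinsics converges quadratically, even with exact bounds.

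**Keywords** Global optimization · McCormick relaxation · Convergence order · Spline · Derivation · Dehn invariant

## 1 Introduction

Branch-and-bound methods for nonconvex programs need relaxations whose error decreases quickly with the size of the host set. The difference between linear and quadratic convergence is central to the cluster problem [5,21]. McCormick's relaxations [14] are computed from an expression for a function, so their rate depends on how the function is written.

Bompadre and Mitsos [3] determined how convergence orders propagate through a given expression. They showed that smooth factors give quadratic pointwise convergence, which is optimal for a smooth nonlinear function. Their Example 5 shows that, with natural interval bounds, the relaxations of $|z-z^2-0.25|$ converge only linearly. This function equals $(z-0.5)^2$, so the loss is repaired by rewriting. The question studied here is whether such a repair is always possible: *does every factorable function with Lipschitz gradient have a quadratically convergent factorization?* Squared distances to polyhedra and multivariate $C^1$ splines are basic test cases, because their usual formulas contain nonsmooth operations.

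Later convergence analyses cover Taylor models [4], multivariate and differentiable McCormick rules [9,16,20], and separable estimators [22]. They also start from a given expression. The closest result on all expressions of a function appears to be that of Baader et al. [1], who show that no ReLU network for $\max\{x,y\}$ has single-neuron relaxations giving the exact range on all boxes. That result concerns exactness for a nonsmooth function, and products are not allowed. The Pierce–Birkhoff problem asks only whether a max–min formula exists. The answer is positive for polyhedral pieces [11] and negative in general [12].

The answer to the present question is negative, and in the plane it depends on arithmetic. With natural bounds and piecewise $C^2$ intrinsics, the squared distance to a wedge of one degree has a quadratically convergent factorization. The squared distance to a wedge of one radian has none. The obstruction resembles the Dehn invariant of scissors congruence [6]. Its completeness rests on a theorem of Kurepa and Gleason on the parallelogram law [7,10]. It also affects rational data, since factorizations of bounded size work for only finitely many angles.

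Section 2 fixes the definitions, and Sect. 3 derives structural consequences of superlinear convergence. The characterization is proved in Sect. 4 and applied to squared distances in Sect. 5. Section 6 gives two ways to recover quadratic convergence for splines. Section 7 gives a function for which both fail, and Sect. 8 concludes.

## 2 Basic concepts

A box is a product of compact intervals, and $w(Y)$ is the diameter of $Y$. Write $t_+=\max\{t,0\}$, $|T|=\max_{t\in T}|t|$, and $Y_t(z)=z+[-t,t]^n$.

### 2.1 Factorizations and their relaxations

**Definition 1** A *factorization* is a finite rooted tree whose nodes are called *factors*. Each leaf is a constant or a variable. Every other factor has the form $g+h$, $gh$ or $F(g)$, where $g,h$ are its children and the *intrinsic* $F:\mathbb R\to\mathbb R$ is continuous. The *size* is the number of factors.

A factorization is *standard* if each intrinsic is piecewise $C^2$: finitely many breakpoints divide $\mathbb R$ into closed intervals, on each of which it agrees with a $C^2$ function on $\mathbb R$. A *kink* is a point where the one-sided derivatives differ.

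Arbitrary real constants are allowed. Repeated subexpressions are copied, which does not change the relaxations. Only the values of an intrinsic on a compact interval matter. Thus standard factorizations include $|t|$, $t_+$, $t_+^2$ and $\exp$, as well as $\log$, $1/t$ and $\sqrt t$ away from zero. Minima and maxima are written through $t_+$.

**Definition 2** Let $Y$ be a box and $z\in Y$. Each factor $v$ has *bounds* $T_v=[v^L,v^U]\supset v(Y)$. The *natural* bounds are the exact ranges at the leaves, and $T_g+T_h$, $T_gT_h$ or $F(T_g)$ at the other factors.

The *McCormick scheme* assigns to $v$ an interval $R_v=[v^u_Y(z),v^o_Y(z)]$. At a leaf it is $\{v(z)\}$, and for a sum it is $R_g+R_h$. For a product,
$$v^u_Y(z)=\max_{(\alpha,\beta)\in\{(g^L,h^L),(g^U,h^U)\}}\ \min_{s\in R_g,\,t\in R_h}(\beta s+\alpha t-\alpha\beta),$$
$$v^o_Y(z)=\min_{(\alpha,\beta)\in\{(g^U,h^L),(g^L,h^U)\}}\ \max_{s\in R_g,\,t\in R_h}(\beta s+\alpha t-\alpha\beta).$$
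For a composition it is $[\min_{R_g}F^u,\max_{R_g}F^o]$, where $F^u,F^o$ are the convex and concave envelopes of $F$ on $T_g$. After each operation, $R_v$ is intersected with $T_v$. The *gap* $E_v=E_v(Y,z)$ is the length of $R_v$.

The functions $v_Y^u$ and $v_Y^o$ are a convex underestimator and a concave overestimator of $v$ on $Y$ [14,18,20]. Bounds are natural unless stated otherwise. The upper estimates in the next lemma are essentially those of [3].

**Lemma 1** *The following hold for arbitrary bounds.*

*(a) Before the intersection with $T_v$, the interval $R_v$ contains $R_g+R_h$, $R_gR_h$ or $F(R_g)$, according to the operation. For $v=F(g)$ it also contains $\frac12[F(g(z)-\eta)+F(g(z)+\eta)]$ whenever $g(z)\pm\eta\in T_g$. With natural bounds, these inclusions survive the intersection.*

*(b) One has $E_v\le w(T_v)$, $E_{g+h}\le E_g+E_h$, and*
$$E_{gh}\le 2\big(w(T_g)w(T_h)+|T_g|E_h+|T_h|E_g\big).\tag{1}$$
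*If the restriction of $F$ to $T_g$ has a derivative bounded by $M_1$ and Lipschitz with constant $M_2$, then*
$$E_{F(g)}\le M_1E_g+\tfrac14M_2\,w(T_g)^2.\tag{2}$$

*Proof* Both statements on products follow from
$$st-(\beta s+\alpha t-\alpha\beta)=(s-\alpha)(t-\beta).$$
The mean in (a) lies between $F^u(g(z))$ and $F^o(g(z))$. For (2), the functions $F(t)\mp\frac12M_2(t-g^L)(g^U-t)$ are convex and concave estimators of $F$. Hence each envelope is within $M_2w(T_g)^2/8$ of $F$. The other statements are immediate. □

**Definition 3** A scheme for $f$ has *order* $\gamma$ on a box $Z$ if there is a $\tau$ such that $E_f(Y,z)\le\tau w(Y)^\gamma$ for all boxes $Y\subset Z$ and all $z\in Y$. A function is *regular* on $Z$ if some standard factorization of it has order 2 on $Z$ with natural bounds.

This is the pointwise order of [3]. Every standard factorization has $w(T_v)=O(w(Y))$ and therefore order 1. By Lemma 1, polynomials and the functions $\ell_+^2$ with $\ell$ affine are regular. So are sums and products of regular functions.

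If $f$ has Lipschitz gradient, its envelopes have order 2. Indeed, a tangent plane shifted by $\pm O(w(Y)^2)$ already gives such estimators.

### 2.2 Splines

**Definition 4** A *spline* is a $C^1$ function on $\mathbb R^n$ that is polynomial on each cell of a finite arrangement of affine hyperplanes.

Polynomials assigned to the cells form a spline exactly when, across each facet contained in a hyperplane $\{\ell=0\}$, they differ by a polynomial multiple of $\ell^2$. Expanding the pieces about a point $z^*$ therefore gives
$$f(z^*+z)=f(z^*)+\nabla f(z^*)\cdot z+q(z)+O(\|z\|^3).$$
Here $q$ is a spline that is positively homogeneous of degree two. It is called the *second-order part* of $f$ at $z^*$.

**Definition 5** Put
$$\Psi(a,b)=\big(|a|-|b|\big)\big(|a+b|-|a-b|\big).$$
Let $\mathcal W_n$ be the linear span of the functions $\ell_+^2$ and $\Psi(a,b)$, where $\ell,a,b$ range over the linear forms on $\mathbb R^n$.

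Since $\ell^2=\ell_+^2+(-\ell)_+^2$, this space contains all quadratic forms.

## 3 Consequences of superlinear convergence

Throughout this section, fix a standard factorization of a spline $f$ that has order $\gamma>1$ on $Z$.

### 3.1 Derivatives with respect to a leaf

Let $i$ be a variable leaf of a factor $v$. Write $v[z;i,t]$ for the value obtained by adding $t$ to this leaf alone. The *leaf derivatives* are
$$d_i^\pm v(z)=\lim_{t\downarrow0}\frac{v[z;i,\pm t]-v(z)}{t}.$$
They exist by the chain rule. For a leaf of $g$ they satisfy $d(g+h)=dg$, $d(gh)=h\,dg$ and $dF(g)=F'(g;dg)$, where $F'(\cdot\,;\cdot)$ is the directional derivative.

As in interval analysis [15], the leaves may be regarded as distinct variables, each with the interval and the value of its original variable. This changes none of the intervals $T_v$ and $R_v$. The resulting estimators are convex and concave in each leaf. Consequently, for $Y=Y_t(z)$ and $0<s,s'\le t$,
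$$v[z;i,\pm s]\in T_v,\qquad \frac{s'\,v[z;i,s]+s\,v[z;i,-s']}{s+s'}\in R_v.\tag{3}$$

Call $v$ *tame at $z$* if $E_v(Y_t(z),z)=o(t)$ and all its leaf derivatives are continuous at $z$.

**Lemma 2** *The root $f$ is tame at every interior point of $Z$.*

*Proof* The gap condition holds because $\gamma>1$. Put $\delta(s)=(f[z;i,s]-f(z))/s$. Since $f(z)\in R_f$, (3) gives
$$|\delta(s)-\delta(-s')|\le(1/s+1/s')E_f\le Ct^{\gamma-1}\qquad(s,s'\in[t/2,t]).$$
Hence $|\delta(t)-\delta(t/2)|\le2Ct^{\gamma-1}$. The quotients $\delta(2^{-k})$ are continuous in $z$ and converge locally uniformly. Their limit is $d_i^+f=-d_i^-f$. □

**Lemma 3** *Let $v$ be tame at $z$.*

*(a) The factor $g$ is tame at $z$ in each of these cases: $v=g+h$; $v=gh$ with $h(z)\ne0$; $v=F(g)$ with $F$ differentiable at $g(z)$ and $F'(g(z))\ne0$.*

*(b) If $v=F(g)$ and $g(z)$ is a kink of $F$, then all leaf derivatives of $v$ vanish at $z$.*

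*Proof* (a) Lemma 1(a) gives $E_v\ge cE_g$ for small $t$ and some $c>0$. Near $z$, the leaf derivatives of $g$ are those of $v$ divided by a continuous nonvanishing function.

(b) Let $d^\pm=d_i^\pm g(z)$. Suppose $d^+d^-<0$. By (3), $T_g$ then contains $g(z)\pm ct$ for some $c>0$ and all small $t$. The mean of $F$ at these two points differs from $F(g(z))$ by at least $c't$, with $c'>0$. By Lemma 1(a), this contradicts $E_v=o(t)$.

Thus $d^+$ and $d^-$ are nonnegative multiples of their mean $d$. By (3), $R_g$ contains a point $g(z)+td+o(t)$. Since $F(R_g)\subset R_v$, it follows that $F'(g(z);d)=0$. Hence $F'(g(z);d^\pm)=0$. □

### 3.2 Formal second-order terms

Fix an interior point of $Z$ and translate it to $0$. The *pattern* of a point $z$ lists the signs in $\{+,-,0\}$ of $g(z)-g(0)$, one for each composition $F(g)$. A pattern is *active* at $z$ if $z$ lies in the closure of the set of points with that pattern.

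For a pattern $\sigma$, replace each intrinsic $F$ by a $C^2$ function $F^\sigma$ as follows.

- For the sign $\pm$, take a $C^2$ extension of the piece of $F$ on that side of $g(0)$.
- For the sign $0$, take the tangent line at $g(0)$ if $F$ is differentiable there, and the constant $F(g(0))$ otherwise.

Let $s^\sigma$ be the first derivative and $k^\sigma$ half the second derivative of $F^\sigma$ at $g(0)$. Each factor becomes a $C^2$ function $v^\sigma$ with $v^\sigma(0)=v(0)$. Its differential at $0$ is denoted $v_1^\sigma$.

The second-order term of $v^\sigma$ will be recorded without multiplying out. Consider the real vector space whose basis consists of the unordered pairs $[a,b]$ of nonzero linear forms, and put $[a,0]=0$. No bilinearity is imposed. Define $A^\sigma(v)=0$ at leaves and, omitting $\sigma$,
$$\begin{aligned}
A(g+h)&=A(g)+A(h),\\
A(gh)&=h(0)A(g)+g(0)A(h)+[g_1,h_1],\\
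A(F(g))&=sA(g)+k[g_1,g_1].
\end{aligned}$$
The linear map $\operatorname{ev}[a,b]=ab$ sends $A^\sigma(v)$ to the quadratic Taylor term of $v^\sigma$.

For a linear form $\ell$, let $\mathcal M_\ell$ be the span of all elements
$$[\alpha\ell,\beta\ell]\qquad\text{and}\qquad[a+\alpha\ell,\beta\ell]-[a,\beta\ell],\tag{4}$$
where $\alpha,\beta\in\mathbb R$ and $a$ is a linear form. In particular, $\mathcal M_0=\{0\}$.

There are $\varepsilon,\kappa>0$ such that every $z$ with $\|z\|<\varepsilon$ is interior to $Z$ and has the following properties, for all factors and all $\sigma$ active at $z$.

1. If $v(z)=0$, then $v(0)=0$.
2. One has $v^\sigma(z)=v(z)$ and $|v(z)-v(0)-v_1^\sigma(z)|\le\kappa\|z\|^2$.
3. If $F(g)$ is a factor and $g(z)\ne g(0)$, then $F=F^\sigma$ near $g(z)$. Moreover, $F'(g(z))=0$ only if $s^\sigma=k^\sigma=0$.

Let $\Lambda$ be the finite set of nonzero forms among all $v_1^\sigma$ and $v_1^\sigma-v_1^{\sigma'}$. Call $z$ *$\ell$-generic* if $\|z\|<\varepsilon$ and every $a\in\Lambda$ with $|a(z)|\le2\kappa\|z\|^2$ is a multiple of $\ell$. For patterns $\sigma,\sigma'$ active at such a point, Property 2 gives
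$$v_1^\sigma-v_1^{\sigma'}\in\mathbb R\ell,\qquad v(z)=v(0)\ \Longrightarrow\ v_1^\sigma\in\mathbb R\ell.\tag{5}$$

**Lemma 4** *Let $z$ be $\ell$-generic, and let $z_j\to z$ be points with pattern $\sigma$. If all leaf derivatives of $v$ at $z_j$ tend to zero, then $v_1^\sigma=0$ and $A^\sigma(v)\in\mathcal M_\ell$.*

*Proof* Use induction on the tree. A leaf satisfying the hypothesis is a constant. For a sum, the hypothesis passes to both children.

Let $v=gh$. If $h(z)\ne0$, the hypothesis passes to $g$. If $h(z)=0$, then $h(0)=0$. In both cases $h(0)g_1=0$ and $h(0)A(g)\in\mathcal M_\ell$. The same holds with $g$ and $h$ exchanged. The pair $[g_1,h_1]$ vanishes unless $g(z)=h(z)=0$, and then it lies in $\mathcal M_\ell$ by (5).

Let $v=F(g)$. If $g(z)\ne g(0)$, Property 3 shows that either $s=k=0$ or the hypothesis passes to $g$. If $g(z)=g(0)$, then $[g_1,g_1]\in\mathcal M_\ell$ by (5), which settles the case $s=0$. When $s\ne0$, the definition of $F^\sigma$ shows that $F$ is differentiable at $g(z_j)$ for large $j$, with $F'(g(z_j))\to s$. So the hypothesis again passes to $g$. □

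**Lemma 5** *Let $v$ be tame at an $\ell$-generic point $z$, and let $\sigma,\sigma'$ be active at $z$. Then $v_1^\sigma=v_1^{\sigma'}$ and $A^\sigma(v)-A^{\sigma'}(v)\in\mathcal M_\ell$.*

*Proof* Use induction and Lemma 3(a). Leaves and sums are immediate.

Let $v=gh$. Either $g$ is tame or $h(z)=h(0)=0$, and symmetrically. So only the pair $[g_1,h_1]$ needs attention. If $g(z)h(z)\neq0$, it is the same for both patterns. If $h(z)=0\ne g(z)$, then $h$ is tame. By (5), $h_1$ is then the same multiple of $\ell$ for both patterns, while $g_1$ changes by a multiple of $\ell$. The difference has the form (4). The case $g(z)=0\ne h(z)$ is symmetric. If $g(z)=h(z)=0$, all forms involved are multiples of $\ell$.

Let $v=F(g)$. If $g(z)\ne g(0)$, both patterns give the same $s$ and $k$. Either $s=k=0$ or $g$ is tame.

If $g(z)=g(0)$, the terms $k[g_1,g_1]$ lie in $\mathcal M_\ell$. When $F$ is differentiable at $g(0)$, both patterns give the same $s$, and either $s=0$ or $g$ is tame. When $g(0)$ is a kink, the leaf derivatives of $v$ vanish at $z$ by Lemma 3(b). They are continuous there, so Lemma 4 applies to both patterns. □

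**Definition 6** A *certificate* for a continuous function $q$ consists of a finite arrangement of linear hyperplanes and a formal sum $A_\Gamma$ for each open cell $\Gamma$, such that

- $q=\operatorname{ev}A_\Gamma$ on $\Gamma$;
- $A_\Gamma-A_{\Gamma'}\in\mathcal M_\ell$ whenever $\Gamma$ and $\Gamma'$ share a facet in $\ker\ell$.

**Proposition 1** *The second-order part of $f$ at $0$ has a certificate. The numbers of hyperplanes and pairs in it are bounded in terms of the size of the factorization.*

*Proof* Let $A(z)=A^\sigma(f)$, where $\sigma$ is the pattern of $z$. All points close to $z$ have patterns that are active at $z$. By Lemmas 2 and 5, $A(z)$ is therefore constant modulo $\mathcal M_\ell$ on every connected set of $\ell$-generic points.

Take the hyperplanes $\ker a$, $a\in\Lambda$. For $e,e'$ in one cell $\Gamma$, the segment from $re$ to $re'$ consists of $0$-generic points for all small $r>0$. So $A(re)$ is eventually constant as $r\downarrow0$, and its value $A_\Gamma$ does not depend on $e$.

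If $e$ and $e'$ lie in cells sharing a facet in $\ker\ell$, that segment consists of $\ell$-generic points for small $r$. This gives the second condition. For the first, choose $r_j\downarrow0$ such that all $r_je$ have one pattern $\sigma$, and compare the second-order expansions of $f(r_je)=f^\sigma(r_je)$.

A factorization of size $N$ has at most $3^N$ patterns, and each $A_\Gamma$ has at most $N$ pairs. □

## 4 Characterization of quadratic convergence

### 4.1 An invariant in the plane

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(st)=sDt+tDs$. A real number is algebraic if and only if every derivation vanishes on it [13, Chap. VIII].

Identify the form $\ell=\alpha x+\beta y$ with $(\alpha,\beta)$, and put
$$\omega_D(\ell)=\alpha D\beta-\beta D\alpha,\qquad J_D(a,b)=\omega_D(a+b)-\omega_D(a)-\omega_D(b).$$
Then $\omega_D(c\ell)=c^2\omega_D(\ell)$. The map $J_D$ is symmetric and additive in each argument, and
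$$J_D(\alpha\ell,\beta\ell)=2\alpha\beta\,\omega_D(\ell).\tag{6}$$

Let $\mathcal S$ be the space of planar splines that are positively homogeneous of degree two. Going once counterclockwise around the origin, a function $q\in\mathcal S$ changes by $c_i\ell_i^2$ across finitely many rays, where $\ell_i$ vanishes on the $i$th ray. Define
$$\Delta_D(q)=\sum_ic_i\,\omega_D(\ell_i).$$

The following lemma is due to Kurepa [10] and Gleason [7]. Its short proof is included.

**Lemma 6** *A function $N:\mathbb R^2\to\mathbb R$ satisfies $N(ca)=c^2N(a)$ and*
$$N(a+b)+N(a-b)=2N(a)+2N(b)\tag{7}$$
*for all $a,b,c$ if and only if it is the sum of a quadratic form and some $\omega_D$.*

*Proof* Such sums have both properties. Conversely, subtract a quadratic form so that $N$ vanishes at $(1,0)$, $(0,1)$ and $(1,1)$. Put $D(s)=N(1,s)$.

Equation (7) for $(1,s)$ and $(0,t)$ gives $D(s+t)+D(s-t)=2D(s)$. Since $D(0)=0$, the map $D$ is additive, and $D(\pm1)=0$. Equation (7) for $(1,s)$ and $(s,1)$ gives $D(1/s)=-D(s)/s^2$. Applying this to $1/(s^2-s)=1/(s-1)-1/s$ yields $D(s^2)=2sD(s)$. By polarization, $D$ is a derivation. Finally, $N(\alpha,\beta)=\alpha^2D(\beta/\alpha)=\omega_D(\alpha,\beta)$ for $\alpha\ne0$, and both sides vanish for $\alpha=0$. □

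**Theorem 1** *A function $q\in\mathcal S$ lies in $\mathcal W_2$ if and only if $\Delta_D(q)=0$ for every derivation $D$.*

*Proof* Consider the vector space generated by symbols $\langle\ell\rangle$, subject only to $\langle c\ell\rangle=c^2\langle\ell\rangle$. Put $j(q)=\sum_ic_i\langle\ell_i\rangle$.

The kernel of $j$ is the span of the functions $\ell_+^2$. Indeed, $j(q)=0$ means that the changes across opposite rays cancel. Subtracting multiples of the $\ell_+^2$ then leaves a quadratic form.

The function $\Psi(x,y)$ is even. On the four sectors of angle $\pi/4$ in the upper half-plane it equals, in order,
$$2y(x-y),\quad 2x(x-y),\quad -2x(x+y),\quad 2y(x+y).$$
Its successive changes are $2(x-y)^2$, $-4x^2$, $2(x+y)^2$ and $-4y^2$. Thus $\Psi(a,b)\in\mathcal S$ and
$$j(\Psi(a,b))=\pm4\big(\langle a+b\rangle+\langle a-b\rangle-2\langle a\rangle-2\langle b\rangle\big).\tag{8}$$
If $a$ and $b$ are dependent, $\Psi(a,b)$ is a quadratic form and both sides vanish.

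It follows that $q\in\mathcal W_2$ exactly when $j(q)$ lies in the span of the elements (8). Equivalently, every linear functional that vanishes on those elements vanishes on $j(q)$. These functionals are the functions $N$ of Lemma 6. A quadratic form $N$ vanishes on $j(q)$ because $\sum_ic_i\ell_i^2=0$. The value of $\omega_D$ on $j(q)$ is $\Delta_D(q)$. □

### 4.2 A necessary condition in every dimension

**Proposition 2** *A function $q$ with a certificate lies in $\mathcal W_n$.*

*Proof* Let $P$ be a space of linear forms of dimension one or two. Let $A_\Gamma^P$ be the part of $A_\Gamma$ made of pairs that span $P$, and put $q^P=\operatorname{ev}A_\Gamma^P$ on $\Gamma$. Only finitely many $q^P$ are nonzero, and their sum is $q$ on every cell.

Taking the $P$-part sends each generator (4) to itself or to zero, and always to zero if $\ell\notin P$. Hence $A^P_\Gamma$ changes only across hyperplanes $\ker\ell$ with $\ell\in P$. It is thus constant on each cell of the arrangement formed by those hyperplanes. If $P=\mathbb R\ell$, this gives $q^P=c\ell_+^2+c'(-\ell)_+^2$.

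If $\dim P=2$, use a basis $x,y$ of $P$ as coordinates. Then $A^P_\Gamma$ is constant on sectors of the $(x,y)$-plane. Extend $[a,b]\mapsto J_D(a,b)$ linearly to formal sums. By additivity and (6), the element $[a+\alpha\ell,\beta\ell]-[a,\beta\ell]$ is sent to $\alpha\beta\ell^2$ by $\operatorname{ev}$ and to $2\alpha\beta\,\omega_D(\ell)$ by $J_D$.

So across each ray, $q^P$ changes by some $c\ell^2$, and $J_D(A_\Gamma^P)$ changes by $2c\,\omega_D(\ell)$ with the same $c$. The first fact shows that $q^P\in\mathcal S$. The second, summed over a full turn, shows that $\Delta_D(q^P)=0$. Theorem 1 completes the proof. □

Propositions 1 and 2 give the necessary condition.

**Theorem 2** *Suppose a standard factorization of a spline $f$ has order $\gamma>1$ on $Z$ with natural bounds. Then the second-order part of $f$ at every interior point of $Z$ lies in $\mathcal W_n$.*

### 4.3 Sufficiency

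A product can converge quadratically although its factors do not. This happens when each factor vanishes on the kinks of the other.

**Lemma 7** *For affine $a$ and $b$, the functions $\Psi(a,b)$ and $G(a,b)=a_+\big(b_+^2-(b-a)_+^2\big)$ are regular on every box.*

*Proof* Write $w=w(Y)$, $g=|a|-|b|$ and $h=|a+b|-|a-b|$. Both gaps are $O(w)$. Moreover, $E_g=0$ unless $T_a$ or $T_b$ contains zero. In that case $|T_h|=O(w)$, because $|h|=2\min\{|a|,|b|\}$. Thus $|T_h|E_g=O(w^2)$. The identity $|g|=\min\{|a+b|,|a-b|\}$ likewise gives $|T_g|E_h=O(w^2)$. Now apply (1).

The second factor of $G$ has gap $O(w^2)$ and value $O(|a|)$. The gap of $a_+$ is zero unless $0\in T_a$. So (1) applies in the same way. □

**Theorem 3** *Let $f$ be a spline on $\mathbb R^n$. Assume that $n=2$ or that all pieces have degree at most two. For a point $z^*$, the following are equivalent.*

*(a) $f$ is regular on a box with $z^*$ in its interior.*

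*(b) On such a box, some standard factorization of $f$ has order greater than 1 with natural bounds.*

*(c) The second-order part of $f$ at $z^*$ lies in $\mathcal W_n$.*

*If (c) holds at every point of a box $Z$, then $f$ is regular on $Z$.*

*Proof* Clearly (a) implies (b), and Theorem 2 shows that (b) implies (c). Assume (c) and take $z^*=0$. Near $0$, the function $f$ is the sum of an affine function, its second-order part, and homogeneous splines of degree at least three. The first two summands are regular on every box, by Lemma 7. This settles the piecewise quadratic case.

Let $n=2$, and let $v$ be a homogeneous spline of degree at least three. Any ray off the axes has the form $\{a=b>0\}$, where $a$ and $b$ are nonzero multiples of $x$ and $y$. The change of $v$ across it is $(a-b)^2(ap+bp')$ for some polynomials $p,p'$.

The spline $G(a,b)$ vanishes outside the quadrant $a,b\ge0$. Inside, it equals $ab^2$ for $b\le a$ and $ab^2-a(a-b)^2=a^2(2b-a)$ for $b\ge a$. Subtracting polynomial multiples of $G(a,b)$ and $G(b,a)$ therefore removes the change across this ray, and creates new changes only across the axes.

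After all such rays are treated, a spline on the four quadrants remains. It has the form
$$p_0+x_+^2p_1+y_+^2p_2+x_+^2y_+^2p_3$$
with polynomials $p_i$. Hence $v$ is regular on every box, and (a) follows.

For the last statement, $f$ agrees near each point of $Z$ with a function that is regular on all of $Z$. Combine finitely many of these by a partition of unity made of tensor-product $C^1$ quadratic B-splines on a fine grid. These B-splines are regular, since their univariate factors are combinations of functions $\ell_+^2$. □

By Theorems 1 and 3, a planar spline whose lines are vertical or have algebraic slopes is regular on every box, whatever its coefficients.

## 5 Squared distance functions

For $0<\theta<\pi$, let $f_\theta$ be the squared Euclidean distance to the planar wedge of points with polar angle in $[0,\theta]$.

**Theorem 4** *Let $Z$ be a box with $0$ in its interior. Consider standard factorizations with natural bounds.*

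*(a) If $\cos\theta$ is algebraic, some factorization of $f_\theta$ has order 2 on $Z$.*

*(b) If $\cos\theta$ is transcendental, no factorization of $f_\theta$ has order greater than 1 on $Z$.*

*(c) For each $N$, only finitely many $\theta$ admit a factorization of size at most $N$ and order greater than 1 on $Z$.*

*Proof* Put $a=x\cos\theta+y\sin\theta$ and $b=-x\sin\theta+y\cos\theta$. Counterclockwise from the wedge, the pieces of $f_\theta$ are $0$, $b^2$, $x^2+y^2$ and $y^2$. The changes are $b^2$, $a^2$, $-x^2$ and $-y^2$. Using $D(\cos^2\theta+\sin^2\theta)=0$, one finds
$$\Delta_D(f_\theta)=\omega_D(a)+\omega_D(b)=-\frac{2D(\cos\theta)}{\sin\theta}.$$
By Theorem 1, $f_\theta\in\mathcal W_2$ if and only if $\cos\theta$ is algebraic. Lemma 7 gives (a), and Theorem 2 gives (b).

For (c), let $S_N$ be the set of values $\cos\theta$ for which $f_\theta$ has a certificate within the bounds of Proposition 1 for size $N$. Membership of a formal sum in $\mathcal M_\ell$ can be tested as follows. Discard zero pairs and pairs $[\alpha\ell,\beta\ell]$. Group the other pairs, identifying $[a+\alpha\ell,\beta\ell]$ with $[a,\beta\ell]$. The coefficients in each group must sum to zero.

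For sums of bounded length, this is a first-order condition over the reals. So are the other requirements of a certificate, with cells indexed by sign vectors. By the Tarski–Seidenberg theorem [2], $S_N$ is a finite union of points and intervals. By Proposition 2, it contains only algebraic numbers. It is therefore finite. □

Part (c) excludes a single formula, with constants depending on $\theta$, that converges quadratically for all wedges of rational slope.

*Example 1* For $\theta=\pi/4$, one copy of $\Psi$ suffices:
$$f_{\pi/4}=\tfrac18\Psi(x,y)+\tfrac14\big[y(y-x)+(y-x)_+^2+(-x-y)_+^2\big]+\tfrac12\big[(-x)_+^2+(-y)_+^2\big].$$
Every rational multiple of $\pi$ in $(0,\pi)$ falls under (a). The angle $\theta=1$ falls under (b), by Lindemann's theorem.

In three variables there is an obstruction even for a fixed function with rational coefficients.

**Theorem 5** *Let $f$ be the squared distance to the regular tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. On a box with one of these vertices in its interior, no standard factorization of $f$ has order greater than 1 with natural bounds.*

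*Proof* Since $\Psi$ is even, every $q\in\mathcal W_3$ satisfies $q(z)-q(-z)=\sum_ic_i\ell_i(z)|\ell_i(z)|$ for suitable $c_i,\ell_i$. The Hessian of such a sum has the same jump at all generic points of any given plane.

The second-order part $q$ of $f$ at the vertex is the squared distance to the tangent cone. Its eight pieces are the squared distances to the spans of the faces of that cone. Two pieces share a wall when one face is a facet of the other. The normal of a wall is then a facet normal, an edge direction, or the cross product of an edge direction and an incident facet normal. Up to signs and permutations, these have the directions $(1,1,1)$, $(1,1,0)$ and $(1,1,2)$.

Hence the plane of a facet $\Phi$ of the cone contains no wall other than $\Phi$. Across this plane, the Hessian of $q(z)-q(-z)$ jumps on $\Phi\cup(-\Phi)$ and at no other generic point. Since $\Phi$ is a sector of angle $\pi/3$, it follows that $q\notin\mathcal W_3$. Theorem 2 applies. □

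## 6 Recovering quadratic convergence

Theorem 2 assumes natural bounds and piecewise $C^2$ intrinsics. Relaxing either assumption removes the obstruction for all splines.

### 6.1 Second-order bounds

Bounds for a factor $g$ have *Hausdorff order 2* if the endpoints of $T_g$ are within $O(w(Y)^2)$ of those of the range $g(Y)$ [3].

**Theorem 6** *On any box $Z$, every spline $f$ has a standard factorization that has order 2 whenever the arguments of the intrinsic $t_+$ are given bounds of Hausdorff order 2.*

*Proof* Let $P_i=\{z:a_{ij}(z)\le0\text{ for all }j\}$, $i=1,\dots,m$, be the closed cells, with polynomials $p_i$. Put
$$B_i=p_i+M\sum_j(a_{ij})_+^2,\qquad h_i=B_i-f.$$
Each $B_i$ has gap $O(w^2)$, where $w=w(Y)$.

Take a box $Z'$ containing $Z$ in its interior. The functions $f$ and $p_i$ agree to first order on $P_i$, so $|f-p_i|\le C\operatorname{dist}(\cdot,P_i)^2$ on $Z'$. Hoffman's inequality [8] gives $\operatorname{dist}(\cdot,P_i)^2\le C\sum_j(a_{ij})_+^2$. For large $M$, therefore, $h_i\ge0$ on $Z'$. Also $h_i=0$ on $P_i$.

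For $z\in Z$ and a large constant $L$, Lipschitz continuity of $\nabla h_i$ gives
$$0\le h_i\big(z-\nabla h_i(z)/L\big)\le h_i(z)-\|\nabla h_i(z)\|^2/(2L).$$
Thus $\sqrt{h_i}$ and $\mu_k=\min_{i\le k}\sqrt{h_i}$ are Lipschitz on $Z$.

Define $v_1=B_1$ and $v_k=B_k-(B_k-v_{k-1})_+$. Then $v_k=\min_{i\le k}B_i$, so $v_m=f$ and $\mu_m=0$ on $Z$. It suffices to prove by induction that
$$E_{v_k}(Y,z)=O\big(w(w+\mu_k(z))\big).\tag{9}$$

Put $g=B_k-v_{k-1}=h_k-\mu_{k-1}^2$, $\alpha=\sqrt{h_k(z)}$ and $\beta=\mu_{k-1}(z)$. The assumption on the bounds gives
$$T_g\subset\alpha^2-\beta^2+[-\eta,\eta],\qquad\eta=Cw(\alpha+\beta+w).$$
Let $C'=2C+1$. There are three cases.

- If $\beta\ge\alpha+C'w$, then $T_g\subset(-\infty,0]$ and $E_{g_+}=0$.
- If $\alpha\ge\beta+C'w$, then $T_g\subset[0,\infty)$ and $E_{g_+}\le E_g=O(w(w+\beta))$. Here $\beta=\mu_k(z)$.
- Otherwise $\alpha,\beta\le\mu_k(z)+C'w$, and $E_{g_+}\le2\eta$.

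Each case gives (9). □

With natural bounds, the same factorization satisfies $v_k^o\le B_k^o-(B_k^u-v_{k-1}^o)_+$. So its overestimator alone still has error $O(w^2)$. The construction applied to $-f$ gives a second factorization with an equally accurate underestimator. The obstruction of Theorem 2 is therefore two-sided. For the tetrahedron, the intersection of two schemes converges quadratically, although no single standard factorization does.

### 6.2 Square roots

The intrinsic $\sqrt{|t|}$ is not Lipschitz, so the propagation rules of [3] do not cover it. Nevertheless, it raises the attainable order.

**Theorem 7** *On any box, every spline has a factorization with intrinsics $t_+^2$ and $\sqrt{|t|}$ that has order 2 with natural bounds.*

The proof joins local formulas by means of radicals, in the spirit of R-functions [19]. Fix a box $Z$ and a linear subspace $L$. Put $\rho=\operatorname{dist}(\cdot,L)$, and for $Y\subset Z$ put $w=w(Y)$ and $\lambda=w+\max_Y\rho$. A factor has *weight $k$* if, uniformly for $w>0$,
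$$|T_v|=O(\lambda^k),\qquad w(T_v)=O(w\lambda^{k-1}),\qquad E_v=O(w^2\lambda^{k-2}).$$

**Lemma 8** *Polynomials have weight 0, and linear forms vanishing on $L$ have weight 1. Sums preserve a common weight, products add weights, and $t_+^2$ doubles the weight. If $g$ has weight $k$ and $g\ge c\rho^k$ on $Z$ with $c>0$, then $\sqrt{|g|}$ has weight $k/2$.*

*Proof* All but the last statement follow directly from Lemma 1(b) and the rules for natural bounds.

Let $v=\sqrt{|g|}$, so that $|T_v|=O(\lambda^{k/2})$. Fix a small $\varepsilon>0$. If $w\ge\varepsilon\lambda$, this estimate implies the other two. If $w<\varepsilon\lambda$, then $\rho\ge\lambda/2$ on $Y$, and
$$g^L\ge c(\lambda/2)^k-O(\varepsilon\lambda^k)\ge c'\lambda^k$$
with $c'>0$. On $T_g$, the first two derivatives of the square root are then $O(\lambda^{-k/2})$ and $O(\lambda^{-3k/2})$. The width estimate follows, and (2) gives the gap estimate. □

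*Proof of Theorem 7* Suppose first that all hyperplanes are linear, and let $L$ be their intersection. The claim is that $f-p$ has a factorization of weight 2 for every piece $p$ of $f$. Use induction on the number of hyperplanes. If there are none, $f-p=0$.

Let $e$ be a unit vector in $L^\perp$. The pieces of $f$ near $e$ define a spline $f_e$ on the smaller arrangement of hyperplanes containing $e$. For a small $\eta=\eta(e)>0$, consider the cones
$$U_e=\{(e\cdot z)_+^2>(1-3\eta)\rho^2\},\qquad V_e=\{(e\cdot z)_+^2>(1-\eta)\rho^2\}.$$
Then $f_e=f$ on $U_e$, and finitely many of the $V_e$ cover $\mathbb R^n\setminus L$.

The function $t_e=f_e-p$ has a factorization of weight 2. To see this, apply the induction hypothesis to $f_e-p'$ for a piece $p'$ of $f_e$. Weight 2 for a larger subspace implies weight 2 for $L$. Moreover, $p'-p$ is a sum of polynomial multiples of squares of forms vanishing on $L$.

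Write $\rho^2$ as a sum of squares of linear forms vanishing on $L$. For $g$ of weight 2, put
$$S(g)=\tfrac12\Big(g+\big[g^4+(\rho^4-g^2)_+^2\big]^{1/4}\Big).$$
The bracket has weight 8 and is at least $\rho^8/2$. By Lemma 8, $S(g)$ has weight 2. Also $S(g)=g_+$ wherever $|g|\ge\rho^2$.

Start with $v=0$. For each $e$ in the finite cover, replace $v$ by
$$v+S(g+t_e-v)-S(g),\qquad g=K\big[(e\cdot z)_+^2-(1-2\eta)\rho^2\big].$$
This preserves weight 2. On $Z$ one has $|t_e-v|=O(\rho^2)$. So for large $K$, both arguments of $S$ are at least $\rho^2$ in $V_e$ and at most $-\rho^2$ outside $U_e$.

The new function thus equals $t_e=f-p$ in $V_e$ and is unchanged outside $U_e$. At points of $U_e$ where $v=f-p$ already held, $t_e-v=0$, and the value is again unchanged. At the end $v=f-p$ on $Z\setminus L$, and both functions vanish on $Z\cap L$. This proves the claim. Weight 2 implies order 2.

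For a general spline, choose $d$ exceeding the degree of each piece by at least two. Define $\tilde f(\xi,z)=\xi^df(z/\xi)$ for $\xi>0$, and $\tilde f=0$ for $\xi\le0$. By the facet criterion of Sect. 2.2, this is a spline on an arrangement of linear hyperplanes. Apply the claim on $[1,2]\times Z$, and replace $\xi$ by the constant 1. □

## 7 A function for which both remedies fail

Call a continuous intrinsic *Puiseux* if, on each side of each point $t_0$, it is locally a convergent power series in $|t-t_0|^{1/N}$ for some $N$. Analytic functions are Puiseux, as are $|t|$, $t_+$, $t_+^2$ and $\sqrt{|t|}$.

**Theorem 8** *The function*
$$f(x,y)=\sqrt{x^2+y^2+x^3}-\sqrt{x^2+y^2}$$
*has Lipschitz gradient on $Z=[-\frac12,\frac12]^2$. No factorization of $f$ with Puiseux intrinsics has order 2 on $Z$, whatever valid bounds are used.*

*Proof* In polar coordinates,
$$f=\frac{r^2\cos^3\varphi}{1+\sqrt{1+r\cos^3\varphi}}.$$
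Its gradient is $O(r)$, and its Hessian is bounded on $Z\setminus\{0\}$. This proves the first assertion.

Fix a factorization. There is a sector $0<r<r_0$, $\varphi\in I$, with $I$ a nondegenerate closed interval, on which each factor has a convergent expansion
$$v=v(0)+\sum_{d>0}r^dv_d(\varphi).$$
The expansion is analytic in $(r^{1/N},\varphi)$ for some $N$. Unless $v$ is constant on the sector, its first nonzero coefficient $v_m$, $m>0$, has no zero in $I$. These facts follow by induction on the tree, shrinking $I$ and $r_0$ at each step. For a nonconstant factor, $\|\nabla v\|\ge cr^{m-1}$. Here and below, $c$ denotes positive constants and $r$ is small.

Put $e_v(z)=\liminf_{t\downarrow0}E_v(Y_t(z),z)/t^2$. If $v$ is nonconstant on the sector, then $T_v$ contains $v(z)\pm t\|\nabla v(z)\|/2$ for small $t$. So intersecting with $T_v$ does not affect $e_v$. For nonconstant factors, Lemma 1(a) now gives
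$$e_{g+h}\ge e_g,\qquad e_{gh}\ge|h|e_g,\qquad e_{F(g)}\ge\tfrac12|F'(g)|e_g,\qquad e_{F(g)}\ge\tfrac18|F''(g)|\,\|\nabla g\|^2.\tag{10}$$

Call a function on the sector *integral* if it satisfies a monic polynomial equation over $\mathbb R[x,y]$. Integral functions form a ring, and positive rational powers of positive integral functions are integral. Let $\nu(v)$ be the least degree $d$ for which $r^dv_d$ is not integral, or $\infty$ if there is none. The claim is that
$$\nu(v)<\infty\quad\Longrightarrow\quad e_v\ge cr^{\delta-2}\ \text{ for some }\delta<\nu(v).\tag{11}$$

Use induction. Leaves have $\nu=\infty$. For sums, use $\nu(g+h)\ge\min\{\nu(g),\nu(h)\}$ and (10).

A nonintegral term of $gh$ involves a nonintegral term of one factor, say $g$, and a nonzero term of the other. Let $k\ge0$ be the least degree present in $h$. Then $\nu(gh)\ge\nu(g)+k$ and $|h|\ge cr^k$, so (10) gives (11).

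Let $v=F(g)$, and let $m$ be the leading degree of $g-g(0)$. Expand $F(t)-F(g(0))$ on the relevant side of $g(0)$. Let $\alpha$ be the least exponent present, and $\alpha'$ the least exponent other than 1, with $\alpha'=\infty$ if there is none.

If $\nu(v)>\alpha'm$, the last inequality in (10) gives $e_v\ge cr^{\alpha'm-2}$, as required. Suppose instead that $\nu(v)\le\alpha'm$. The terms of $v$ of positive degree at most $\alpha'm$ are combinations of $|r^mg_m|^{\alpha'}$ and, if $\alpha=1$, terms of $g$. So either $\alpha=1$ and $\nu(g)\le\nu(v)$, or $\nu(g)=m$ and $\nu(v)=\alpha'm$. In both cases
$$\nu(g)+(\alpha-1)m\le\nu(v).$$
Since $|F'(g)|\ge cr^{(\alpha-1)m}$, the third inequality in (10) completes the proof of (11).

The leading term of $f$ is $x^3/(2r)$. It is not integral, because $\mathbb R[x,y]$ is integrally closed and the rational function $x^6/(x^2+y^2)$ is not a polynomial. Hence $\nu(f)=2$, and (11) shows that $e_f$ is unbounded. Order 2 would make it bounded. □

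## 8 Conclusions and future work

Linear convergence of a McCormick scheme is not always the result of a poor formula, even when the envelopes converge quadratically. For planar splines and for quadratic splines, the two building blocks $\ell_+^2$ and $\Psi(a,b)$ determine exactly when a standard factorization with natural bounds can converge faster near a point. Table 1 collects the results.

**Table 1** Best pointwise order over all factorizations. For the distance functions, the box contains a vertex in its interior.

| Function | Intrinsics | Bounds | Order |
|---|---|---|---|
| Planar spline with algebraic slopes | Piecewise $C^2$ | Natural | 2 is attained |
| Squared distance to a wedge | Piecewise $C^2$ | Natural | 2 if $\cos\theta$ is algebraic, otherwise 1 |
| Squared distance to the tetrahedron | Piecewise $C^2$ | Natural | 1 |
| Any spline | $t_+$, $t_+^2$ | Second order | 2 is attained |
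| Any spline | $t_+^2$, square root | Natural | 2 is attained |
| Function of Theorem 8 | Puiseux | Arbitrary | 2 is not attained |

Several questions remain. The counterexamples have Lipschitz gradient but are not $C^2$, and the existence of a $C^2$ counterexample is not decided here. Neither is the sufficiency of condition (c) of Theorem 3 for splines of higher degree in three or more variables. The lower bounds concern pointwise convergence, and they do not cover multivariate intrinsics or auxiliary variables shared between subexpressions. Finally, Theorem 4(c) is not quantitative. It would be of interest to relate the least size of a quadratically convergent factorization of $f_\theta$ to the degree and height of $\cos\theta$.

## References

1. Baader, M., Müller, M.N., Mao, Y., Vechev, M.: Expressivity of ReLU-networks under convex relaxations. ICLR (2024). arXiv:2311.04015
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
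3. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
4. Bompadre, A., Mitsos, A., Chachuat, B.: Convergence analysis of Taylor models and McCormick-Taylor models. J. Glob. Optim. **57**, 75–114 (2013)
5. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
6. Dupont, J.L.: Scissors Congruences, Group Homology and Characteristic Classes. World Scientific, Singapore (2001)
7. Gleason, A.M.: The definition of a quadratic form. Am. Math. Mon. **73**, 1049–1056 (1966)
8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
9. Khan, K.A., Watson, H.A.J., Barton, P.I.: Differentiable McCormick relaxations. J. Glob. Optim. **67**, 687–729 (2017)
10. Kurepa, S.: The Cauchy functional equation and scalar product in vector spaces. Glasnik Mat.-Fiz. Astronom. **19**, 23–36 (1964)
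11. Lai, Z., Lim, L.-H.: Pierce–Birkhoff conjecture is true for splines. Preprint (2025)
12. Lai, Z., Lim, L.-H., Ren, J.: Pierce–Birkhoff conjecture is false. arXiv:2609.10420 (2026)
13. Lang, S.: Algebra, rev. 3rd edn. Springer, New York (2002)
14. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
15. Moore, R.: Methods and Applications of Interval Analysis. SIAM, Philadelphia (1979)
16. Najman, J., Mitsos, A.: Convergence analysis of multivariate McCormick relaxations. J. Glob. Optim. **66**, 597–628 (2016)
17. Najman, J., Mitsos, A.: Tighter McCormick relaxations through subgradient propagation. arXiv:1710.09188 (2017)
18. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
19. Shapiro, V.: Semi-analytic geometry with R-functions. Acta Numer. **16**, 239–303 (2007)
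20. Tsoukalas, A., Mitsos, A.: Multivariate McCormick relaxations. J. Glob. Optim. **59**, 633–662 (2014)
21. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. **58**, 429–438 (2014)
22. Zha, Y., Villanueva, M.E., Houska, B., Chachuat, B.: Relaxation via separable estimators: arithmetic and implementation. arXiv:2605.10854 (2026)
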